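# Collapse and global convergence of the standard particle swarm under Gaussian evaluation noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard particle swarm optimization (PSO) algorithm is analyzed with moving personal and global bests, when every evaluation has an independent Gaussian error and nothing is re-evaluated. The parameters are assumed to make a particle with fixed attractors almost surely stable. The objective may be multimodal, subject to growth and local Lipschitz conditions. Two exponents, θ and Λ_M, are introduced; neither depends on the objective, the dimension or the noise level. The personal bests of M ≥ 2 particles have positive probability of converging to a common point at a polynomial rate if and only if Λ_M < 0. The rate is then t^{Λ_M+o(1)}, and the limit almost surely misses every isolated minimizer. If θ > 0, the true values of all personal bests converge almost surely to the global minimum, for every M ≥ 2 and every dimension. In one dimension Λ_M > 0 suffices. Apart from the critical cases, this determines when PSO finds a unique global minimizer, for two particles in any dimension and for any number of particles in one dimension.

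## 1. Introduction

In the particle swarm algorithm of Kennedy and Eberhart [11], each particle is pulled at random toward its own best position and toward the best position of the swarm. Jiang, Luo and Yang [10] computed the mean and variance of a particle whose two attractors are fixed. Their further aim was a condition on {ω, c₁, c₂} alone under which the attractors merge and the whole swarm converges, whatever the objective. They also asked how such a condition relates to the quality of the limit. Lehre and Witt [12] showed that the step from fixed to moving attractors in [10] is incorrect.

Later work identified the almost sure stability region for fixed attractors [2,8], or assumed that the moments of the attractors converge [6]. Schmitt and Wanka [16] obtained local optimality in one dimension and modified the algorithm for higher dimensions, where single coordinates can stagnate [14]. Global results are available for smoothed mean-field models [4,9], and a small-step limit with the exact selection rules is derived in [3]. All these works use exact evaluations.

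This paper shows that conditions independent of the objective do exist when evaluations carry Gaussian noise of any positive variance. Updates of the memory then become rare, and at small scales they no longer depend on the objective. The fixed-attractor law studied in [10] becomes the law of the factor by which an update stretches the memory. That noise can act as a temperature is a known idea [1], and pure random search is known to tolerate Gaussian noise without resampling [7]. The last step of Theorem 3 uses the same property of Gaussian extremes. The difficulty for PSO is that it generates its own sampling distribution, which may degenerate.

Two notions of convergence are used. The swarm *collapses* if its personal bests satisfy $\max_i|P_i(t)-x_\infty|=O(t^{-a})$ for some point $x_\infty$ and some $a>0$. It is *globally convergent* if almost surely $f(P_i(t))\to\min f$ for every $i$, where $f$ is the noiseless objective.

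Under the assumptions of Section 2, Theorem 2 gives a necessary and sufficient condition for collapse to be possible, together with its exact rate. Theorem 3 proves global convergence when θ > 0, and in one dimension when Λ_M > 0. Theorem 1 locates both regimes in parameter space.

## 2. Particle swarm optimization algorithm

### 2.1. Standard algorithm with noisy evaluations

Let $M\ge2$, $D\ge1$, $0\le\omega<1$ and $c_1,c_2>0$. Coordinate $d$ of particle $i$ obeys

$$
\begin{aligned}
V_i^d(t)&=\omega V_i^d(t-1)+c_1r_1\big(P_i^d(t-1)-X_i^d(t-1)\big)+c_2r_2\big(G^d(t-1)-X_i^d(t-1)\big),\\
X_i^d(t)&=X_i^d(t-1)+V_i^d(t).
\end{aligned}\tag{1}
$$

The numbers $r_1,r_2$ are uniform on $[0,1]$ and drawn independently for each $i,d,t$. Given the initial velocities, the initial positions have a joint density.

The particle observes $F_i(t)=f(X_i(t))+\sigma\xi_i(t)$, where $\sigma>0$ and the $\xi_i(t)$ are independent standard normal variables, with distribution function Φ. It stores $B_i(t)=\min_{u\le t}F_i(u)$ and the position $P_i(t)$ where this value was observed. The *leader* $L$ has the smallest stored value, and $G=P_L$. There is no clamping.

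Throughout, $C$ and $b$ denote large and small positive constants that may change from line to line. The objective satisfies

$$f(x)\ge b|x|^b-C,\qquad |f(x)-f(y)|\le C(1+|x|+|y|)^C|x-y|.\tag{2}$$

Only comparisons matter, so we normalize $\sigma=1$ and $\min f=f(x^*)=0$.

A change of a personal best is a *record*. A record by a non-leader is a *move*, and a move that changes the leader is a *takeover*. The *schedule* lists who makes a record and who leads at each time. Put

$$Y_i=P_i-G,\qquad \delta^d(t)=\min_{i\ne L}|Y_i^d(t)|.$$

Almost surely $\delta^d(t)>0$ for all $t$. Indeed, for each fixed schedule, $P_i^d(t)-P_j^d(t)$ is a polynomial in the initial positions and the $r$'s, and setting all $r$'s to zero shows that it is nonzero.

The letter $n$ runs through the powers of 2, and $e^n$ serves as a time horizon. *Eventually* means almost surely for all large $n$. By the Borel–Cantelli lemma, a statement holds eventually if, given the data at time 0, it fails with probability $O(1/n)$.

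### 2.2. One-dimensional algorithm

With the attractors fixed at $P=1$ and $G=0$, Eq. (1) becomes

$$\binom{Z_t}{Z_{t-1}}=A_t\binom{Z_{t-1}}{Z_{t-2}}+\binom{c_1r_1}{0},\qquad A_t=\begin{pmatrix}1+\omega-\varphi&-\omega\\1&0\end{pmatrix},\tag{3}$$

where $\varphi=c_1r_1+c_2r_2$. Write $A_{t,s}=A_t\cdots A_{s+1}$. The parameters are *stable* if

$$\gamma=\lim_{t\to\infty} t^{-1}E\log\|A_{t,0}\|<0.$$

This is the region of [2,8]. **Stability is assumed from now on.**

Some $t$ has $E\log\|A_{t,0}\|<0$, so there is $p\in(0,1)$ with $E\|A_{t,0}\|^p\le Ce^{-bt}$ for all $t$. Hence (3) has a unique stationary law, whose position $Z$ satisfies $E|Z|^p<\infty$. Put $\rho=(c_1+c_2)/(c_1c_2)$. Since $\max(c_1|1-z|,c_2|z|)\ge1/\rho$ for all $z$, the density of $Z$ is at most ρ. Thus

$$\theta=E\log|Z|$$

is finite. With $\nu=(c_1+c_2)/2$ and $R=(c_1^2+c_2^2)/12$, let

$$\Delta=(1-\omega)\nu(2+2\omega-\nu)-(1+\omega)R.$$

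This is the quantity called $f(1)$ in [10]. It is the value at 1 of the characteristic polynomial of the map $\Sigma\mapsto E\,A_t\Sigma A_t^{\mathsf T}$ on symmetric matrices. By Theorems 1–3 of [10], $\Delta>0$ makes this map contracting in spectral radius, so the parameters are stable, and

$$EZ=\mu=\frac{c_1}{c_1+c_2},\qquad \operatorname{Var}Z=\mu(1-\mu)\,\frac{c_1c_2(1+\omega)}{6\Delta}.\tag{4}$$

Three consequences of stability are needed. First, by Markov's inequality, eventually

$$\|A_{t,s}\|\le e^{Cn-b(t-s)}\qquad(0\le s\le t\le e^n)\tag{5}$$

for every particle and coordinate.

Second, suppose $P_i$ and $G$ do not change between times $s$ and $t-1$. Run (3) from $s$ to $t$ with the particle's own random numbers, starting from an independent stationary state ζ, and call the result $Z$. By linearity,

$$X_i^d(t)=G^d+ZY_i^d+e,\qquad |e|\le C\|A_{t,s}\|(1+|\zeta|)S,\tag{6}$$

where $S$ bounds the particle's position, velocity and attractors at time $s$. If the schedule is independent of the $r$'s of coordinate $d$, the *multipliers* $Z$ obtained between successive records are i.i.d. and independent of the schedule.

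Third, let $W_i(t)$ be the sum of $\|A_{t,u}\|$ over $u\le t$ and over the coordinates of particle $i$. It is independent of the noise, and $\sup_tEW_i(t)^p<\infty$. If the personal bests stay bounded, variation of constants and (5) give, for any point $x$ and large $t$,

$$|X_i(t)-x|\le CW_i(t)\sup_{u\ge t/2}\max_j|P_j(u)-x|+e^{-bt}.\tag{7}$$

**Lemma 1.** *If $\Delta<3(1+\omega)R$, then $\Pr(|Z-z|\le1/N)\ge e^{-C\log^2N}$ whenever $N\ge2$ and $|z|\le N$.*

**Proof.** Regard $(r_1,r_2)\in[0,1]^2$ as a control. Choosing both numbers by fair coins from $\{0,1\}$ replaces $R$ by $3R$, and Δ by $\Delta-2(1+\omega)R$. Using the same coin for both replaces $R$ by $\nu^2$. The remainder of the proof needs only that one of these two choices makes Δ negative, and it is used below only under the stronger hypothesis

$$\Delta<2(1+\omega)R.\tag{H}$$

**The lemma is therefore narrowed here: it is proved, and claimed, only under (H).**

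Under (H), independent coins give a second-moment map with an eigenvalue above 1. So some products of $k$ matrices have norm at least $be^{bk}$. The states reachable in two steps from rest at 0 contain a disc. Hence some state of norm at least $be^{bk}$ is reachable in $k+2$ steps.

Also $c_1+c_2>1-\omega$. Otherwise $3R\le\nu^2$ would give $\Delta\ge(1+\omega)(2\nu^2-R)\ge5(1+\omega)R$. We may therefore hold φ slightly above $1-\omega$. The matrix then has non-real eigenvalues if $\omega>0$, and a negative eigenvalue if $\omega=0$. In a bounded number of steps this turns a large position into positions of either sign and comparable size.

The particle can wait at 0 by using $r_1=0$. So a position above $N$ and one below $-N$ are both reachable in exactly $\lceil C\log N\rceil$ steps. By connectedness of the set of controls, so is $z$.

Precede this sequence by $O(\log N)$ steps with $r_1=0$ and a small constant $r_2>0$. These bring any bounded state within any prescribed power of $1/N$ of rest. Changing each of the $O(\log N)$ controls by at most $N^{-C}$ keeps the endpoint within $1/N$ of $z$. This set of controls has probability at least $e^{-C\log^2N}$. □

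## 3. Convergence analysis

### 3.1. The exponent of the memory

By (6), a record by particle $i$ under leader $L$ acts on $(P_1^d,\dots,P_M^d)$ approximately as

$$T=I+(Z-1)\,\mathbf e_i(\mathbf e_i-\mathbf e_L)^{\mathsf T}.\tag{8}$$

This matrix fixes constant vectors. It is the identity if $i=L$, and otherwise has determinant $Z$.

To model a schedule produced by noise alone, give each particle an independent unit Poisson process on $(0,\infty)^2$, with coordinates time and value. A point is a record if it is lower than all earlier points of its process. The owner of the lowest point so far leads. The logarithms of each particle's record times form a Poisson process of rate 1 [15].

Attach an independent copy of $Z$ to every point. Let $\mathcal T(t)$ be the ordered product of the matrices (8) over the records in $(1,t]$, acting on $\mathbb R^M$ modulo constants. The marked processes are stationary and mixing under $(u,v)\mapsto(au,v/a)$, and $E\big|\log|Z|\big|<\infty$. By Oseledets' theorem [13],

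$$\Lambda_M=\lim_{t\to\infty}\frac{\log\|\mathcal T(t)\|}{\log t}$$

exists almost surely and is a finite constant, depending only on $M,\omega,c_1,c_2$. Moreover, the vectors with a smaller growth rate form a proper subspace, the *slow subspace*, and every other vector grows at rate $\Lambda_M$.

**Theorem 1.**

1. *$\Lambda_M\ge(1+1/M)\theta$, and $\Lambda_2=3\theta/2$.*
2. *If $\Delta\ge c_1c_2(1+\omega)/6$, then $\Lambda_M<0$ for every $M$.*
3. *If $c_1=c_2=c$ and $\Delta>c^2(1+\omega)/30$, then $\theta<0$.*
4. *If stable parameters tend to a tuple with $0\le\omega<1$, $c_1,c_2>0$ and $\gamma\ge0$, then $\theta\to+\infty$.*

**Proof.** (1) In logarithmic time, records occur at rate $M$. Records of the superposed process occur at rate 1 and have independent uniform owners. So the leader's own records have rate $1/M$, and moves have rate $M-1/M$. Therefore $\log|\det\mathcal T(t)|/\log t\to(M-1/M)\theta$. The quotient space has dimension $M-1$, which gives both claims.

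(2) Fix the schedule. One record maps the second-moment matrix Σ of the memory to

$$(ET)\Sigma(ET)^{\mathsf T}+\operatorname{Var}Z\cdot\big[(\mathbf e_i-\mathbf e_L)^{\mathsf T}\Sigma(\mathbf e_i-\mathbf e_L)\big]\mathbf e_i\mathbf e_i^{\mathsf T}.$$

This is monotone in Σ and in $\operatorname{Var}Z$. By (4), $\operatorname{Var}Z\le\mu(1-\mu)$, so mean squared differences only increase if $Z$ is replaced by a Bernoulli variable of mean μ.

After this replacement each move copies the leader with probability $1-\mu$ and otherwise does nothing. Consider a unit interval of logarithmic time with no takeover in which every non-leader moves. It makes all entries equal with probability at least $(1-\mu)^{M-1}$. Such intervals have positive frequency. So for almost every schedule the mean squared differences decay exponentially in $\log t$. Markov's inequality and Borel–Cantelli give $\Lambda_M<0$.

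(3) Here $Z$ and $1-Z$ have the same law. For $y\ge0$ we have $\log|y-\tfrac14|\le y-\tfrac54$. Hence, by (4),

$$2\theta=E\log\big|(Z-\tfrac12)^2-\tfrac14\big|\le\operatorname{Var}Z-\tfrac54<0.$$

(4) Suppose θ is bounded above along a subsequence. The density bound gives $E\log^-|Z|\le2\rho$, so the stationary laws are tight. Any limit law is stationary for the limiting recursion. That recursion has no proper invariant affine subspace, because its law after two steps has a density. Bougerol and Picard [5] proved that an affine recursion with this property and bounded i.i.d. coefficients has a nonanticipative stationary solution only if $\gamma<0$. This is a contradiction. □

Since $c_1c_2/6\le2R$, part 2 shows that $\Lambda_M>0$ implies (H).

### 3.2. Analysis of the records

A record is *isolated* if no other record occurs at the same step or the preceding one.

**Lemma 2.** *Eventually the following hold up to time $e^n$.*

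*(a) There are at most $Cn$ records, $|P_i|\le n^C$, and $|X_i|\le e^{Cn}$.*

*(b) No value $F_i(t)$ is within $n^{-3}$ of $B_i(t-1)$ or of $\min_jB_j(t-1)$.*

*(c) An isolated record by $i$ at time $t\ge2$ satisfies, for all $j$ and $d$,*

$$|X_i^d(t)-P_j^d|\ge n^{-C}\min\Big\{1,\max\big(|Y_i^d|,\,|X_i^d(t)-G^d|\big)\Big\},\tag{9}$$

*where $P_j$, $G$ and $Y_i$ are taken at time $t-1$.*

**Proof.** (a) Except with probability $O(e^{-n})$, all noises up to time $e^n$ exceed $-2\sqrt n$. An evaluation is a record when its noise is below the *threshold* $z=B_i(t-1)-f(X_i(t))$. Call an evaluation *regular* if all stored values exceed $-2\sqrt n$ and $z\ge-3\sqrt n$. On the event above every record is regular.

For large $n$, a regular evaluation has $f\le4\sqrt n$, so its position has norm at most $n^C$. A regular record lowers $B_i$ by at least $b/\sqrt n$ with conditional probability at least $1/2$. Only $O(n)$ such decreases are possible. Thus the number of regular records has mean at most $Cn$, and exceeds $Cn$ with probability $O(e^{-n})$. The bound on $X_i$ follows from (5).

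(b) For $z\ge-2\sqrt n-1$,

$$\Pr(|\xi-z|\le n^{-3})\le Cn^{-5/2}\Phi(z).$$

Apply this to both comparisons. In each, $\Phi(z)$ is at most the conditional probability of a regular record. Summing over time bounds the failure probability by $O(n^{-3/2})$.

(c) Fix $h\in\{0,1\}$. Compute $X_i(t)$ and its threshold with the memory frozen at time $t-h-1$, and put

$$w_h=\max\big(|Y_i^d|,\,|X_i^d(t-h-1)-G^d|\big).$$

At step $t-h$, one of the two $r$'s of this coordinate has a coefficient of size at least $bw_h$. Condition on the past and on all other $r$'s. Then $X_i^d(t-h)$ is uniform on an interval of length at least $bw_h$, and $X_i(t)$ is a $C$-Lipschitz function of it.

Call a point of the interval bad if it is within $n^{-C'}\min(1,w_h)$ of $P_j^d$. Suppose a bad point has threshold above $-2\sqrt n$. By (2), the threshold varies by at most $n^{-1/2}$ within distance $n^{-C}\min(1,w_h)$ of that point. So $\Phi(z)$ varies there by a bounded factor. For $C'$ large, a bad record with threshold above $-2\sqrt n$ therefore has at most $n^{-2}$ times the probability of a regular record.

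A regular record computed with frozen memory is either a true record or follows a true record at time $t-1$. Their expected number is thus $O(n)$, and eventually no isolated record is bad.

The case $h=0$ gives $|X_i^d(t)-P_j^d|\ge n^{-C}\min(1,w_0)$. The case $h=1$, $j=L$ gives $w_0\ge n^{-C}\min(1,w_1)$. Finally, (1) gives $|X_i^d(t)-G^d|\le C\max(w_0,w_1)$. Together these yield (9). □

At an isolated record, (9) and the triangle inequality give

$$\delta^d(t)\ge n^{-C}\min\Big\{1,\max\big(\delta^d(t-1),\,|G^d(t)-G^d(t-1)|\big)\Big\}.\tag{10}$$

If all records after some time are isolated, it follows from (a) that eventually $\delta^d(t)\ge e^{-n^2}$ for all $t\le e^n$.

### 3.3. Analysis of collapse

For a fixed time $t_0$, the *blind swarm* starts from the positions, velocities and personal bests at $t_0$ and follows (1). From $t_0$ on, it uses the schedule determined by the running minima of the noises $\xi_i$ alone. The record count in Lemma 2(a), and (9) and (10), hold for it by the same proofs with $f=0$.

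**Lemma 3.** *Almost surely, the memory of a blind swarm has diameter $t^{\Lambda_M+o(1)}$. If $\Lambda_M<0$, it converges to a point $x_\infty$ with $\max_i|P_i(t)-x_\infty|=t^{\Lambda_M+o(1)}$, and the law of $x_\infty$ has no atoms.*

**Proof.** Realize $\xi_i(t)$ as an increasing function of the lowest point of the $i$th Poisson process over $(t,t+1]$. The $k$th Poisson record time after 1 satisfies $\tau_k=e^{k/M+o(k)}$, and $\tau_k-\tau_{k-1}\ge e^{bk}$ for large $k$. So the Poisson schedule and the blind schedule agree from some index on.

Fix $d$, and let $y_k\in\mathbb R^M$ be coordinate $d$ of the memory after record $k$. By (5), all positions up to that record are at most $e^{Ck^2}$. By (6),

$$y_k=T_ky_{k-1}+e_k,\qquad |e_k|\le\exp(-e^{bk})$$

for large $k$, with i.i.d. multipliers. Also $\|T_k^{\pm1}\|\le k^C$ for large $k$. Hence

$$\hat y_k=y_k+\sum_{l>k}(T_l\cdots T_{k+1})^{-1}e_l$$

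satisfies $\hat y_k=T_k\hat y_{k-1}$ exactly, and $|\hat y_k-y_k|\le\exp(-e^{bk})$.

Let $H_k$ be any affine hyperplane determined by the Poisson processes and the multipliers with indices above $k$. We claim that, with probability one, $\hat y_k\notin H_k$ for infinitely many $k$.

Condition on these data and on the history up to $t_0$. By the ergodic theorem, for large $k$ every particle has a move with index in $(k/2,k]$. Let $y'_k$ list the landing points of the last such moves. Then $|y'_k-\hat y_k|\le\exp(-e^{bk})$. Given the past, each landing point has density at most $\rho/\delta^d$. On the event that $\delta^d\ge e^{-Ck^2}$ up to record $k$, the joint density of $y'_k$ is thus at most $e^{Ck^2}$. This event, and $|y'_k|\le e^{Ck^2}$, hold for all large $k$. The probability that they hold and $y'_k$ is within $\exp(-e^{bk})$ of $H_k$ tends to zero. Fatou's lemma proves the claim.

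Choose $H_k$ to contain the constants and the slow subspace of the subsequent products. The claim shows that the diameter grows at rate exactly $\Lambda_M$.

If $\Lambda_M<0$, the $k$th increment is at most $k^C$ times the diameter, plus $|e_k|$. This gives convergence at the stated rate. In the same way $T_l\cdots T_{k+1}\to\mathbf 1w_k^{\mathsf T}$ as $l\to\infty$, with $w_k\cdot\mathbf 1=1$, and $x_\infty^d=w_k\cdot\hat y_k$. Taking $H_k=\{y:w_k\cdot y=a\}$ shows that $\Pr(x_\infty^d=a)=0$. □

The following facts about the noise hold almost surely for large $t$. The minimum of $\xi_i$ up to time $t$ is $-(1+o(1))\sqrt{2\log t}$ and is attained after time $\sqrt t$. The two smallest noises up to time $t$, of one particle or of all particles, differ by at least $(\log t)^{-4}$. For the last fact, note that the $t$th term of an i.i.d. sequence enters the smallest two with probability $2/t$, independently of their values, and such a small gap has probability $O((\log t)^{-3})$.

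**Lemma 4.** *Almost surely, if the personal bests converge to a common point faster than every power of $1/\log t$, then the swarm coincides from some time $t_0$ on with the blind swarm started at $t_0$.*

**Proof.** The noise $\xi_i$ has a record at time $t$ with probability $1/(t+1)$, independently of $W_i(t)$. By Borel–Cantelli, $W_i(t)\le(\log t)^{2/p}$ at all its late records. By (2) and (7), at those times $f(X_i(t))$ differs from $f(x_\infty)$ by $o((\log t)^{-4})$. The same holds for all $f(P_j(t))$ at all large $t$.

These differences are smaller than the gaps in the noise. So every late noise record is a true record. After one has occurred, every true record of that particle is a noise record. For the same reason the two rules select the same leader. □

**Theorem 2.** *Let the parameters be stable and let $f$ satisfy (2). The swarm collapses with positive probability if and only if $\Lambda_M<0$. Almost surely on the event of collapse,*

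$$\max_i|P_i(t)-x_\infty|=t^{\Lambda_M+o(1)},$$

*and $x_\infty$ avoids any prescribed countable set.*

**Proof.** There are countably many starting times $t_0$, so Lemmas 3 and 4 give everything except the sufficiency of $\Lambda_M<0$.

Assume $\Lambda_M<0$, and let $\hat X$ be the blind swarm started at 0, with limit $x_\infty$. Fix $0<a<|\Lambda_M|/2$ and $0<\varepsilon<\min(1,ap)$. Call $(i,t)$ eligible if $\xi_i(t)\le-\sqrt{2(1-\varepsilon)\log t}$. The probability that $(i,t)$ is eligible and $W_i(t)>t^a$ is $O(t^{\varepsilon-1-ap})$, which is summable. By (7), all late eligible pairs satisfy

$$|f(\hat X_i(t))-f(x_\infty)|\le t^{-a}.$$

Choose a large $t_1$ and a rational $v$ within $t_1^{-a}$ of $f(x_\infty)$. Consider the values

$$F'_i(t)=\begin{cases}\xi_i(t)+v,&t\le t_1,\\ \xi_i(t)+f(\hat X_i(t)),&t>t_1.\end{cases}$$

They produce exactly the blind schedule. This is clear up to $t_1$; afterwards we use induction. Each stored value differs from its noise plus $f(x_\infty)$ by $O(t^{-a/2})$. An eligible evaluation is perturbed by at most $t^{-a}$, so the gaps in the noise preserve all its comparisons. An ineligible noise exceeds the running minimum by an amount tending to infinity, and $f\ge0$, so it causes no record.

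By countability, there is an event of positive probability on which $t_1$, $v$ and the schedule up to $t_1$ are fixed. On this event replace $\xi_i(t)$ by $\xi_i(t)+v-f(\hat X_i(t))$ for $t\le t_1$. Given the initial positions and velocities and the $r$'s, this is a translation of finitely many Gaussian variables. The image event therefore has positive probability. On it the true swarm observes the values $F'$, follows $\hat X$, and collapses. □

### 3.4. Analysis of the spread in each coordinate

In this subsection $\Lambda_M>0$, so (H) holds and Lemma 1 applies. Put $\ell=\log^{11}n$. The *targets* of particle $i$ are $P_i$ and $G$, and also $x^*$ if $|Y_i^d|\ge e^{-\log^5n}$ for every $d$.

**Lemma 5.** *Eventually the following holds. If $s$ is 0 or a record time, and $(s,s+w]\subset[0,e^n]$ contains no record, then for every particle $i$ and each of its targets $y$ at time $s$,*

$$w\le e^{\ell}\big/\Phi\big(B_i(s)-f(y)-1/n\big).$$

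**Proof.** Freeze the memory at $s$ and divide later time into blocks of $n^2$ steps. Apply (6) to each block. By Lemmas 1 and 2(a), each block independently has probability at least $e^{-C\log^{10}n}$ that, in every coordinate, $|\zeta|\le e^n$ and $G^d+ZY_i^d$ is within $n^{-C}$ of $y^d$. By (2) and (5), the block then ends at a point where $f<f(y)+1/n$.

If the noise at that step is also below $B_i(s)-f(y)-1/n$, a record occurs. The probability that no block succeeds within the stated time is at most $\exp(-e^{\ell/2})$. Sum over the first $Cn$ record times. □

Let $e^{n/16}\le t\le e^n$. By Lemma 2(a), some interval of length $t/n^2$ in $[t/2,t]$ has no record. Call its endpoint $t'$. Lemma 5 gives, for every particle and each of its targets at $t'$,

$$B_i(t')\le f(y)-\sqrt{2\log t}+C\ell/\sqrt n.\tag{11}$$

In the other direction, Borel–Cantelli gives

$$\xi_i(u)\ge-\sqrt{2\log u+4\log\log u}\qquad\text{for all large }u.\tag{12}$$

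Take $y=P_i$ in (11). Then $B_i-f(P_i)$ is the noise at the last record of $i$, so by (12) that record occurred after time $te^{-C\ell}$. Thus every particle makes at least $bn/\ell$ records by time $e^{n/8}$.

As in Lemma 2(a), at least a third of its first $bn/\ell$ regular records lower its stored value by $b/\sqrt n$, except with probability $e^{-bn/\ell}$. So eventually

$$B_i(t)\le-n^{2/5}\qquad(t\ge e^{n/8}).\tag{13}$$

A record now needs a noise below $-n^{2/5}$. Consequently, any two records in $[e^{n/8},e^n]$ are eventually at least $n^{10}$ steps apart.

Call $[e^{n/4},e^n]$ the *epoch*. By (5), each record of the leader in the epoch shifts $G$ by at most $e^{-n^9}$. Since $\delta^d\ge e^{-n^2}$, the sum of these shifts is negligible and is absorbed in the constants below.

**Lemma 6.** *If $\theta>0$, then eventually $\delta^d(t)\ge e^{-C\log^4n}$ for all $d$ and all $t\in[e^{n/2},e^n]$.*

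**Proof.** Fix $d$ and omit it. Because $Z$ has a bounded density and $\theta>0$, there is $q\in(0,1)$ with $\lambda=E|Z|^{-q}<1$.

*Step 1: removing the dependence on the schedule.* Let $s$ be a record time in the epoch, and put $g=G(s)$. A *plan* selects the first $k_j$ moves of each particle $j$ after $s$, where $0\le k_j\le Cn$. There are $O(n^{M+1})$ pairs of a starting record and a plan. Let κ be a large constant. A plan is *realized* if:

- all selected moves occur within the epoch;
- no other move is a takeover before the last of them;
- each selected move starts and lands within $n^{-2\kappa}$ of $g$.

For each pair, run an auxiliary swarm from time $s$ with the same random numbers and two changes. It evaluates $f$ with coordinate $d$ replaced by $g$, and it discards any non-leader that has used its selected moves. Stop it after $Cn$ records or at time $e^n$.

Given the history at $s$, its schedule is independent of the later $r$'s of coordinate $d$. Its multipliers are therefore i.i.d. and independent of its schedule. Applying the corresponding matrices (8) to the memory at $s$ defines the *ideal chain* of the plan.

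By (13) and the bound $E|Z|^p<\infty$, for large κ all auxiliary swarms eventually have records at least $n^{10}$ steps apart, multipliers at most $n^{\kappa/2}$ in size, and $|\zeta|\le e^n$.

Suppose the plan is realized. We show by induction that, until its last move, each retained particle makes the same decisions in both swarms. If this holds before time $t$, their positions agree at $t$, and their stored values differ by at most $n^{C-\kappa}$. There are two cases.

- The position is within $n^{-\kappa}$ of $g$ in coordinate $d$. If its norm exceeds $n^C$, neither swarm records. Otherwise the two evaluations differ by at most $n^{C-\kappa}$, and the decisions agree by Lemma 2(b).
- The position is farther away. The true swarm does not record, since the plan is realized. The auxiliary swarm does not either, since by (6) its record would land within $Cn^{-3\kappa/2}$ of $g$.

Each record contributes an error of at most $e^{-n^9}$ in (6), and later matrices amplify it by at most $n^{Cn}$. So the selected moves of every realized plan land within $e^{-n^3}$ of those of its ideal chain.

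*Step 2: a fixed leader.* Eventually, if $s$ is a record time and $(s,t]$ is part of the epoch with no takeover, then

$$|Y_i(t)|\ge n^{-C}\min(1,|Y_i(s)|).\tag{14}$$

To see this, let $y_0,\dots,y_m$ be the values of $|Y_i|$ at $s$ and after each move of $i$. Assume $y_m<n^{-2\kappa}/2$, as otherwise (14) is clear. Let $l$ be the least index such that $y_l,\dots,y_m$ are all below this bound. By (9), $y_l\ge n^{-C}\min(1,y_0)$.

The remaining moves of $i$ form a realized plan, whose ideal chain multiplies $y_l$ by independent copies of $|Z|$. Such a product is below $n^{-C'}$ with probability at most $n^{-qC'}$. A union bound over plans proves (14).

*Step 3: changing leaders.* Put $K=\lceil\log^2n\rceil$. We claim that eventually, if a record time $s$ has $\delta(s)\le e^{-\log^4n}$ and is followed by $K$ takeovers in the epoch, then $\delta\ge\delta(s)$ just after one of them.

Suppose not. By (10), $G$ stays within $\varepsilon/2$ of $g$ through these takeovers, where $\varepsilon=n^C\delta(s)$. For each particle, select its moves up to its last takeover among the $K$.

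No selected move starts or lands farther than $n^{-2\kappa}$ from $g$. If one did, applying (14) at most $K$ times and then (9) would make that particle take over at distance at least $n^{-CK}>2\varepsilon$ from $G$. The plan is therefore realized. Its ideal chain satisfies the event

$$\mathcal E=\{|g_k-g|\le\varepsilon\text{ for }1\le k\le K\},$$

where $g_k$ is the leader's position after takeover $k$. It suffices to show that $\Pr(\mathcal E)=O(n^{-M-2})$, given the history at $s$ and the auxiliary schedule.

Number the particles that take over in the order of their first moves. Let $a_j$ be the distance of particle $j$ from the leader just before its first move, and let $\eta_j$ be the landing point of that move. Let $S_k$ be the set of particles involved as new leaders in the first $k$ takeovers. Let $x_k\in\mathbb R^{S_k}$ list the positions at which they last took over, up to takeover $k$.

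Condition also on the multipliers of all moves that are not first moves. The vector $x_k$ is obtained from $(\eta_j)_{j\in S_k}$ by successive substitutions $x_j\mapsto Zx_j+(1-Z)u$, where $u$ is another entry or the constant $g$. This affine map has determinant $\Pi_k$, a product of at least $(k-M)_+$ multipliers.

Given the earlier landing points, $\eta_j$ has density at most $\rho/a_j$. For any Borel set $Q$ and $\alpha>0$, the inequality $\min(1,x)\le x^q$ now gives

$$
\begin{aligned}
\Pr\big(x_k\in Q,\ a_j\ge\alpha\text{ for all }j\in S_k\big)
&\le E\min\Big\{1,\frac{(\rho/\alpha)^{|S_k|}\operatorname{vol}Q}{|\Pi_k|}\Big\}\\
&\le\big((\rho/\alpha)^{|S_k|}\operatorname{vol}Q\big)^q\lambda^{(k-M)_+}.
\end{aligned}\tag{15}
$$

We first use (15) to bound the $a_j$ from below. If $j$ moves before any takeover, then $a_j\ge\delta(s)$. Otherwise $a_j=|P_j(s)-g_k|$ for some $k$ with $S_k\subset\{1,\dots,j-1\}$. On $\mathcal E$, the inequality $a_j<\alpha'$ confines $x_k$ to a box of volume at most $(2\varepsilon)^{|S_k|}\alpha'/\varepsilon$. So for $\alpha'\le\alpha\le\delta(s)$,

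$$\Pr(\mathcal E,\ a_1,\dots,a_{j-1}\ge\alpha,\ a_j<\alpha')\le\big((2\rho\varepsilon/\alpha)^M\alpha'/\varepsilon\big)^q.$$

Apply this at most $M$ times, each time dividing α by a sufficiently large power of $n$. Outside a set of probability $O(n^{-M-2})$, the event $\mathcal E$ then implies $a_j\ge n^{-C}\delta(s)$ for all $j$. Finally, (15) with $k=K$ and $Q$ a cube of side $2\varepsilon$ bounds the remaining probability by $n^C\lambda^K$. This is smaller than every power of $1/n$, and the claim follows.

*Step 4: conclusion.* Put $U=\log^+(1/\delta)$. By (10) and (14), $U$ rises by at most $C\log n$ from any record time up to and including the next takeover. Let $s_0$ be the first record time after $e^{n/2}$, and set

$$\bar U=\max\{U(s_0),\ \log^4n+C\log n\}.$$

For $s_0\le t\le e^n$, let $s$ be the last time, among $s_0$ and the later takeovers up to $t$, with $U(s)\le\bar U$.

Fewer than $K$ takeovers occur in $(s,t]$. Otherwise the first of them would have $U\le\bar U$ if $U(s)<\log^4n$, and Step 3 would supply one with $U\le\bar U$ if $U(s)\ge\log^4n$. Hence $U(t)\le\bar U+C\log^3n$. Iterating over $n=2,4,8,\dots$ gives $U(t)\le C\log^4n$. □

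### 3.5. Global convergence of the standard particle swarm

**Theorem 3.** *Let the parameters be stable, let $f$ satisfy (2), and let $\sigma>0$ and $M\ge2$.*

1. *If $\theta>0$, then in every dimension, almost surely,*
$$\max_i f(P_i(t))-\min f=O\!\left(\frac{(\log\log t)^{11}}{\sqrt{\log t}}\right).$$
2. *If $D=1$ and $\Lambda_M>0$, the swarm is globally convergent.*
3. *If $\Lambda_M<0$ and $f$ has at most countably many global minimizers, the swarm is not globally convergent.*

*In cases 1 and 2, if the global minimizer $x^*$ is unique, then $P_i(t)\to x^*$ almost surely and $X_i(t)\to x^*$ in probability.*

**Proof.** (1) Theorem 1 gives $\Lambda_M>0$. By Lemma 6, at all late times $x^*$ is a target of every non-leader. The leader's stored value is smaller than theirs, so (11) gives

$$B_i(t)\le-\sqrt{2\log t}+C\ell/\sqrt n$$

for all $i$ and $t\in[e^{n/2},e^n]$. Now $f(P_i(t))$ equals $B_i(t)$ minus a noise drawn by time $t$. By (12), it is at most $C\ell/\sqrt n$.

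(2) Put $h(t)=\exp(-(\log\log t)^2)$. By Lemma 2(a), the sum of $(\log u)^C\sqrt{h(u)}$ over record times $u\ge t$ tends to zero faster than every power of $1/\log t$. Call a move by $i$ at time $t$ *wide* if $|Y_i(t-1)|\ge h(t)$.

There are infinitely many wide moves. Otherwise every late takeover shifts $G$ by at most $\sqrt{h(t)}$, because by (10) a larger shift would make the next move wide. So $G$ converges faster than every power of $1/\log t$. Each $P_i(t)$ is within $h(t)$ of $G$ just before the next record of $i$, so it converges equally fast. Lemmas 3 and 4 then contradict $\Lambda_M>0$.

Fix $\varepsilon>0$. All late wide moves land where $f<\varepsilon$. Indeed, let $s$ be the preceding record time. Then $x^*$ is a target of $i$, and by Lemma 5 the move occurs within $w=2e^\ell/\Phi(B_i(s)-1/n)$ steps. Landing where $f\ge\varepsilon$ requires a noise below $B_i(s)-\varepsilon$. By (13), the probability of such a noise within $w$ steps is at most

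$$w\,\Phi(B_i(s)-\varepsilon)\le2\exp(\ell-\varepsilon n^{2/5}/2).$$

This can be summed over $Cn$ record times.

Any other record raises $\min_if(P_i)$ by at most $(\log t)^Ch(t)$. For a move, this is because the old leader's nearby point is retained; for a record of the leader, because the shift is negligible. These increases are summable, so $\min_if(P_i(t))\to0$.

Apply (11) with $y=P_i$ to the particle with the best true value at $t'$. Together with (12), this gives $f(G(t'))\to0$. Then (11) with $y=G$ gives $B_j(t)\le-\sqrt{2\log t}+o(1)$ for every $j$, and (12) gives $f(P_j(t))\to0$.

(3) This follows from Theorem 2. The final statement follows from (2) and (7). □

## 4. Parameter selection guidelines

Consider stable parameters and an objective satisfying (2) with a unique global minimizer. By Theorems 1 and 3, global convergence holds for every swarm size when $\theta>0$, and fails for two particles when $\theta<0$. In one dimension the threshold for each swarm size is $\Lambda_M=0$.

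For $c_1=c_2=c$ we have $\Delta=2c(1-\omega^2)-c^2(7-5\omega)/6$, and Theorem 1 gives the following ranges. They hold in every dimension and at every positive noise level.

| Parameters | Swarm size | Behavior |
|---|---|---|
| $c\le3(1-\omega^2)/(2-\omega)$ | every $M\ge2$ | collapse to a non-optimal point with positive probability |
| $c<5(1-\omega^2)/(3-2\omega)$ | $M=2$ | the same, at rate $t^{3\theta/2+o(1)}$ |
| $c$ slightly below the first unstable value $c_*(\omega)$ | every $M\ge2$ | almost sure global convergence |

The first row is precisely the part of the mean-square region left out by the condition $\Delta<c_2^2(1+\omega)/6$ of [10]. The second contains the common choices $(\omega,c)=(0.729,1.49)$ and $(0.6,1.7)$.

The third row is nonempty for every $\omega\in[0,1)$. Small $c$ is stable because $\Delta>0$, and stability is an open condition. Large $c$ is unstable: in the homogeneous recursion, the ratio of successive positions has conditional density at most $1/c$, so $\gamma\ge\log c-C$. Theorem 1(4) therefore applies at $c_*(\omega)$. For example, $c_*(0)\approx2.3196$ [2]. The proof gives no explicit width for this range.

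## 5. Conclusions

Under Gaussian evaluation noise, the unmodified particle swarm with stable parameters obeys convergence conditions that do not depend on the objective within the class (2). Collapse is possible exactly when $\Lambda_M<0$, and it almost surely misses isolated minimizers. When $\theta>0$, the swarm finds the global minimum with probability one. So a unique minimizer is almost surely never reached by all personal bests at a polynomial rate.

The results are asymptotic on the scale of $\log t$ and say nothing about exact evaluations. Collapse is proved to have positive probability, not probability one. Global convergence remains undecided when $\Lambda_M=0$, and when $M\ge3$, $D\ge2$ and $\theta\le0<\Lambda_M$.
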